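# Ranking with diffusion kernels in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Barbosa showed that a right-invariant kernel between two partial rankings of $k$ out of $n$ items can be computed in $O((2k)^{2k+3})$ operations, once certain Fourier matrices have been prepared. From the same matrices we compute the kernel on *all* pairs of rankings in $O(k^3N_k)$ operations, where $N_k\le e^{2\sqrt k}k!$. This is optimal up to the factor $k^3$, and we prove that even a single value can require reading $k!/4^{k+o(k)}$ matrix entries. We then remove the factorial cost for the adjacent transposition diffusion kernel. For any fixed diffusion parameter, we evaluate it with relative spectral error $1/\mathrm{poly}(k)$ in $k^{1+o(1)}$ operations for top-$k$ rankings and $k^{3+o(1)}$ for interleaving rankings. The algorithm is deterministic, needs no precomputation, and has a cost independent of $n$.

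## 1 Introduction

Preference data seldom come as complete orderings. A voter names a few candidates, a search engine returns its first page, and a customer compares the products she has tried. Kernel methods can treat all such observations alike: we choose a kernel on permutations and average it over the total rankings consistent with each observation. The obstacle is that the average has a factorial number of terms.

Kondor and Barbosa (2010) showed that for any right-invariant kernel the average over two rankings of order $k$ can be computed in $O((2k)^{2k+3})$ operations, whatever the number $n$ of items. The explicit count in their Theorem 13 is $\Theta(k\,16^kk!)$. Two difficulties remain. The cost of each evaluation is factorial in $k$, and the theorem takes certain Fourier matrices of the kernel as given. For the kernel that they recommend, the diffusion kernel $K_{\rm adj}$ induced by adjacent transpositions (Kondor & Lafferty, 2002), these are obtained by exponentiating matrices whose dimension grows like $n^k$.

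Later work has mostly gone around these difficulties. One option is a different kernel, such as the Kendall kernel and its weighted variants (Jiao & Vert, 2015; 2018) or the graph cut kernel of Conserva et al. (2022), who regard the diffusion kernel as too expensive to use. Another is to estimate the average by sampling (Lomelí et al., 2019), which presupposes that the kernel can be evaluated on total rankings. Fast transforms for $\mathbb S_{n-k}$-invariant functions (Clausen & Hühne, 2017) work with arrays of size $n!/(n-k)!$. We know of no improvement on the general bound, and of no polynomial time algorithm for $K_{\rm adj}$ with the accuracy obtained here.

We address both difficulties. Section 3 gives a faster exact algorithm for general kernels and shows that factorial cost is unavoidable in that generality (Theorem 11). Section 4 constructs a kernel whose Gram matrices lie within a factor $1\pm\varepsilon$ of those of $K_{\rm adj}$ in the positive semidefinite order, and Section 5 evaluates that kernel exactly. Our main result is that, for a fixed diffusion parameter, an evaluation from scratch takes $k\,(k/\varepsilon)^{o(1)}$ operations for top-$k$ rankings and $k^3(k/\varepsilon)^{o(1)}$ for interleaving rankings, for every $n$ (Theorem 12).

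The main result draws on the theory of quantum spin chains. The closest work there is the quasi-linear algorithm for thermal states of Kuwahara et al. (2021). Its cost grows with the length of the chain, it is designed for a constant number of states per site, and its multiplicative operator bound is for high temperatures. We need a cost independent of the length, sites that can hold any of $k$ items, and a multiplicative bound at every fixed diffusion parameter. The techniques that we borrow are credited where they are used.

## 2 Partial rankings, matchings, and the group algebra

We write $[i,j]=\{i,\dots,j\}$ and $s_x=(x,x+1)$, and let $\mathbb S_m\subset\mathbb S_n$ be the subgroup fixing $[m+1,n]$. A total ranking is a permutation $\sigma$ sending items to positions, with $n$ the best position. Functions on $\mathbb S_n$ are identified with elements of $\mathbb R[\mathbb S_n]$, sets with their indicator functions, and $a^\dagger(\sigma)=a(\sigma^{-1})$.

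### 2.1 Rankings as sets of placements

A **top-$k$ ranking** lists the items in the $k$ best positions. A **multiranking** with $p$ chains orders each of $p$ disjoint sets of items, of sizes $k_1,\dots,k_p$, and its **order** is $k=\sum k_j$. An **interleaving ranking** is the case $p=1$. For top-$k$ rankings we set $p=0$. The **type** of a ranking is what remains when the names of the items are forgotten.

A ranking $R$ is identified with the set of permutations satisfying it. A **placement** of $R$ is the restriction of such a permutation to the ranked items. The number $P$ of placements is $1$ for top-$k$ rankings and $n!/((n-k)!\,k_1!\cdots k_p!)$ for multirankings, and $|R|=(n-k)!\,P$. As in (Kondor & Barbosa, 2010),

$$R=\Pi\;\mathbb S_{n-k}\;\pi, \tag{1}$$

where $\pi$ sends the ranked items to $n,\dots,n-k+1$, and $\Pi$ is a sum of $P$ permutations depending only on the type. Primes denote the same objects for a second ranking $R'$, of order $k'\le k$.

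A right-invariant kernel is given by a positive definite function $\kappa\colon\mathbb S_n\to\mathbb R$, and its average is

$$K(R',R)=\frac1{|R'||R|}\sum_{\sigma'\in R'}\sum_{\sigma\in R}\kappa(\sigma'\sigma^{-1})=\frac{\langle R',\kappa R\rangle}{|R'||R|}. \tag{2}$$

We count arithmetic operations and comparisons, and, like Kondor and Barbosa, do not charge for copying. Our algorithms return $n!\,K$, leaving aside the constant $1/n!$ common to all kernel values.

### 2.2 Pairs of rankings as matchings

Let $\rho_\lambda$ be Young's orthogonal representation (YOR), of dimension $d_\lambda$, with basis $e_t$ indexed by the standard tableaux of shape $\lambda$. Let $\widehat a(\lambda)=\sum_\sigma a(\sigma)\rho_\lambda(\sigma)$. We use the following standard facts (Okounkov & Vershik, 1996).

- The vector $\rho_\lambda(s_x)e_t$ is a combination of $e_t$ and $e_{s_xt}$. The coefficients depend only on the relative position of $x$ and $x+1$ in $t$, and the second is nonzero exactly when $s_xt$ is standard.
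- On $\mathbb S_{n-1}$, $\rho_\lambda$ is block diagonal, and its blocks are the $\rho_\mu$ with $\mu$ obtained by removing a box from $\lambda$.
- The average of $\rho_\lambda$ over $\mathbb S_m$ is the coordinate projection onto the set $\mathcal T^\lambda_m$ of tableaux whose first row starts with $1,\dots,m$.
- The Jucys–Murphy elements $X_i=\sum_{j<i}(j,i)$ are diagonal, and their joint eigenvalues distinguish the tableaux. Moreover $X_is_j-s_jX_{s_j(i)}\in\{0,\pm1\}$.

Let $\bar\kappa=\Pi'^\dagger\kappa\,\Pi$. The **Fourier blocks** of the kernel are the $\mathcal T^\lambda_{n-k'}\times\mathcal T^\lambda_{n-k}$ submatrices of the $\widehat{\bar\kappa}(\lambda)$. They are the input of Kondor and Barbosa's algorithm, and the following is a form of their Proposition 11. We write $A\odot B=\sum A_{ij}B_{ij}$.

**Proposition 1** *Let $c_\lambda$ be $d_\lambda/(PP')$ times the Fourier block at $\lambda$, padded with zeros. Then $n!\,K(R',R)=f(\pi'\pi^{-1})$, where*

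$$f(g)=\sum_\lambda c_\lambda\odot\rho_\lambda(g). \tag{3}$$

**Proof.** By (1) and (2), $PP'K(R',R)$ is the average of $\bar\kappa(h'\pi'\pi^{-1}h)$ over $h\in\mathbb S_{n-k}$ and $h'\in\mathbb S_{n-k'}$. Apply Fourier inversion and the third fact above. ■

Call $f$ an **$(n,a,b)$-function** if $f(h'gh)=f(g)$ for all $h\in\mathbb S_{n-a}$ and $h'\in\mathbb S_{n-b}$. These are exactly the functions (3) with each $c_\lambda$ supported on $\mathcal T^\lambda_{n-b}\times\mathcal T^\lambda_{n-a}$. Two permutations lie in the same double coset exactly when they have the same **matching**

$$\{(x,g(x)) : x>n-a,\ g(x)>n-b\}$$

(see, e.g., Neretin, 2025). The matching of $\pi'\pi^{-1}$ records which entries of the two rankings name the same item. Thus the number of coefficients in (3) equals the number of matchings that occur. This is at most

$$N(a,b)=\sum_r\binom ar\binom br r!,$$

with equality if $n\ge a+b$. We put $N_k=N(k,k)$ and note that

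$$N_k=k!\sum_j\binom kj\frac1{j!}\le k!\sum_j\frac{k^j}{j!^2}\le e^{2\sqrt k}\,k!.$$

## 3 Computing general kernels in Fourier space

The factor $16^k$ in the earlier count comes from passing through matrices indexed by $\mathcal T^\lambda_{n-2k}$. We first show that the blocks never need to be enlarged, and then that they cannot be shrunk to exponential size.

### 3.1 An inverse transform on matchings

We use a recursion over cosets in the manner of Clausen (1989) and of the rook monoid transforms of Malandro and Rockmore (2010). A matched position is handled by restricting to a subgroup. An unmatched position is handled by subtracting the matched cases from a marginal.

**Proposition 2** *For $a,b\le k$, the values of an $(n,a,b)$-function on all matchings can be computed from its coefficients in $O(k^3N(a,b))$ operations.*

**Proof.** If $a=0$, then $f$ is constant and equal to its only coefficient. Otherwise let $x=n-a+1$. Let $u_j$ be the cycle with $u_j(n)=j$ and $u_j(i)=i+1$ for $j\le i<n$.

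For each $j>n-b$, the permutations sending $x$ to $j$ are the $u_jgu_x^{-1}$ with $g\in\mathbb S_{n-1}$. Since $u_x$ commutes with $\mathbb S_{n-a}$ and $u_j$ with $\mathbb S_{n-b}$, the function $f_j(g)=f(u_jgu_x^{-1})$ is an $(n-1,a-1,b-1)$-function. To get its coefficients, form $\rho_\lambda(u_j)^\top c_\lambda\,\rho_\lambda(u_x)$ and add up the diagonal blocks belonging to each partition of $n-1$. This takes at most $2k$ multiplications by matrices of adjacent transpositions. Each preserves the allowed support of $c_\lambda$ and costs $O(N(a,b))$ in total over $\lambda$. Recursing on the $f_j$ gives $f$ on all matchings in which $x$ is matched.

Next let $f_0$ be the average of the right translates of $f$ by $\mathbb S_x$. It is an $(n,a-1,b)$-function, and its coefficients are obtained by discarding the columns outside $\mathcal T^\lambda_x$. Recurse on $f_0$ as well.

Suppose that $g$ has a matching $M$ with $r$ pairs in which $x$ is unmatched. Then $xf_0(g)=\sum_{i\le x}f(g\cdot(i,x))$. For $b-r$ values of $i$, the image $g(i)$ is a position $j>n-b$ unmatched in $M$. For all other values, including $i=x$, the matching is still $M$. Hence

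$$(x-b+r)\,f(M)=xf_0(M)-\sum_{j>n-b\text{ unmatched}}f\big(M\cup\{(x,j)\}\big),$$

with $x-b+r\ge1$, which gives the remaining values.

The cost satisfies $T(a,b)\le T(a-1,b)+b\,T(a-1,b-1)+Ck^2N(a,b)$. Since $N(a,b)=N(a-1,b)+bN(a-1,b-1)$, induction gives $T(a,b)\le Cak^2N(a,b)$. ■

### 3.2 The limits of sparsity

One might hope that a single kernel value involves only a few entries of the Fourier blocks. The next lemma rules this out. Its central step is the argument behind the irreducibility of skew shape modules (see Ram, 2003). Boxes are indexed by row and column, starting from $1$.

**Lemma 3** *If $t$ is a standard tableau of shape $\lambda\vdash k$ and $v\ne0$, then $\langle e_t,\rho_\lambda(g)v\rangle\neq0$ for at least $\prod_{(a,b)\in\lambda}ab$ permutations $g\in\mathbb S_k$.*

**Proof.** We use induction on $k$, the case $k=1$ being trivial. Let $(a,b)$ be the box of $t$ containing $k$, and let $Q$ project onto the tableaux with $k$ in that box. Call $i$ *live* if $Q\rho_\lambda(g)v\ne0$ for a permutation with $g(i)=k$. The choice of $g$ is immaterial, since $Q$ commutes with $\mathbb S_{k-1}$. By induction, each live $i$ contributes at least as many permutations as the product over the remaining boxes. It suffices to show that at least $ab$ indices are live.

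Suppose that only $z<ab\le k$ are live. After translating $v$, we may assume that they are $1,\dots,z$. Let $H$ be the group of permutations of $[z+1,k]$. Then $v$ is orthogonal to the span $U$ of the $H$-translates of the range of $Q$.

For $h\in H$ we have $X_ih\in hX_{h^{-1}(i)}+\mathbb R[H]$. So $U$ is invariant under every $X_i$, and is therefore spanned by basis vectors. If it contains $e_u$, it contains $e_{s_ju}$ whenever $j>z$ and $s_ju$ is standard. Such swaps connect all standard tableaux of shape $\lambda$ that agree on $1,\dots,z$.

In any standard tableau the entry at $(a,b)$ is at least $ab>z$. Every tableau therefore agrees on $1,\dots,z$ with one having $k$ at $(a,b)$. Hence $U$ is the whole space and $v=0$, a contradiction. ■

**Proposition 4** *Let $k\ge3$ and $n\ge2k$. There is a pair of top-$k$ rankings such that any deterministic algorithm computing $K(R',R)$ from the Fourier blocks, for all positive definite $\kappa$, must in the worst case read at least $k!/(8\cdot4^kk^{\sqrt{2k}})$ entries. Computing $K$ on all pairs requires reading at least $N_k/2$ entries.*

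**Proof.** For top-$k$ rankings $\bar\kappa=\kappa$. Run the algorithm on the kernel whose Fourier matrices are all the identity. A small symmetric perturbation of any pair of entries $(t,t')$, $(t',t)$ leaves $\kappa$ positive definite. If it changes the answer, then one of these entries must be read. The coefficients in (3) are determined by $f$, so the second claim follows.

For the first claim, let $q=m(m+1)/2\le k$ be maximal, so that $k-q\le m\le\sqrt{2k}$. Let $\delta=(m,m-1,\dots,1)$, choose $\mu\vdash k$ containing $\delta$, and let $\lambda=(n-k,\mu_1,\mu_2,\dots)$. The tableaux in $\mathcal T^\lambda_{n-k}$ are those of shape $\mu$, with entries shifted by $n-k$. Fix a standard filling of $\mu/\delta$ by the largest entries. On the resulting tableaux the permutations of $[n-k+1,n-k+q]$ act by $\rho_\delta$, and each of them is $\pi'\pi^{-1}$ for some pair of rankings. By (3), the perturbation at $(t,t')$ changes the answer for $g\in\mathbb S_q$ whenever

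$$\phi(g)=[\rho_\delta(g)]_{t,t'}+[\rho_\delta(g)]_{t',t}\ne0 .$$

Take $t$ with $2$ in its first row and $t'$ with $2$ in its first column. Since $\delta$ is its own transpose, there are $d_\delta^2/4$ such pairs. For each of them $\phi(g)+\phi(s_1g)=2[\rho_\delta(g)]_{t,t'}$, so by Lemma 3, $\phi$ is nonzero on at least $\frac12\prod ab$ permutations. Averaging over $g$ and using the hook length formula, some $g$ has $\phi(g)\neq0$ for at least

$$\frac{d_\delta^2}{8\,q!}\prod_{(a,b)\in\delta}ab=\frac{q!}{8}\prod_{(a,b)\in\delta}\frac{ab}{(2c-1)^2},\qquad c=m+2-a-b,$$

pairs. The triples $(a,b,c)$ range over all positive solutions of $a+b+c=m+2$, so $\prod a=\prod b=\prod c$. The count is thus at least $q!/(8\cdot4^q)$, and $q!\ge k!/k^{\sqrt{2k}}$. ■

## 4 A local form of the diffusion kernel

To get below factorial cost we must use the structure of the kernel. Let $h_x=s_x-1$ and $\Delta=\sum_{x=1}^{n-1}h_x$. The kernel $K_{\rm adj}$ with diffusion parameter $\beta>0$ corresponds to $\kappa=e^{\beta\Delta}$. From now on positions are numbered from the top, which leaves $\Delta$ unchanged. We call positions **sites**, and say that **edge** $x$ joins sites $x$ and $x+1$.

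We need two submultiplicative norms on the group algebra,

$$|a|=\sum_\sigma|a(\sigma)|,\qquad \|a\|_k=\max_{\lambda_1\ge n-k}\|\widehat a(\lambda)\|\le|a| .$$

By Young's rule, $\|a\|_k$ is the operator norm of $a$ acting on the configurations of $k$ labeled **particles** on distinct sites. We say that $a$ **lives on** a set $U$ if it is a combination of permutations fixing everything outside $U$, and that it is **balanced** if its coefficients sum to zero. The following lemma is the reason that our errors accumulate with $k$ and not with $n$.

**Lemma 5** *If $a_1,a_2,\dots$ are balanced, live on disjoint sets, and satisfy $|a_j|\le\eta$, then $\|\sum_ja_j\|_k\le k\eta$ and $\|\prod_j(1+a_j)-1\|_k\le e^{k\eta}-1$.*

**Proof.** Group the configurations according to which of the sets, if any, contains each particle. This splits the space into orthogonal subspaces invariant under every $a_j$. On each of them, $a_j$ acts as zero unless its set contains a particle, which happens for at most $k$ values of $j$. ■

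Given $0<\varepsilon\le1$, we fix the parameters

$$\eta=\frac{\varepsilon}{30k},\qquad\gamma=2e^{3\beta},\qquad\ell=\lceil5\gamma+\log_2(1/\eta)\rceil,\qquad D=\lceil(32\beta+1)\ell\rceil. \tag{4}$$

### 4.1 Blocks and windows

Partition the sites into **blocks** $B_j=[2\ell(j-1)+1,\,2\ell j]$, $j\geq 1$, and also into **windows** $W_j=[2\ell j-\ell+1,\,2\ell j+\ell]$, $j\ge0$, both truncated to $[1,n]$. Let $\Delta_B$, $\Delta_W$ and $\Delta_O$ be the sums of $h_x$ over the edges lying inside a block, inside a window, and inside both, respectively. We approximate $e^{\beta\Delta/2}$ by

$$F=F_3F_2F_1=e^{\beta\Delta_W/2}\;e^{-\beta\Delta_O/2}\;e^{\beta\Delta_B/2}.$$

Decompositions of this form are used for unitary evolution by Osborne (2006) and Haah et al. (2018). The commutator estimate below goes back to Araki (1969), and its form with Stirling numbers appears in (Avdoshkin & Dymarsky, 2020).

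**Proposition 6** $\;\|Fe^{-\beta\Delta/2}-1\|_k\le e^{3k\eta}-1$.

**Proof.** For $0\le t\le\beta/2$ let $G=e^{t\Delta_W}e^{-t\Delta_O}$ and $V(t)=Ge^{t\Delta_B}e^{-t\Delta}$. Since $\Delta-\Delta_B=\Delta_W-\Delta_O=\sum_jh_{2\ell j}$, differentiation gives $V'=(\sum_jY_j)V$, where

$$Y_j=G\left(e^{t\Delta_O}h_{2\ell j}e^{-t\Delta_O}-e^{t\Delta_B}h_{2\ell j}e^{-t\Delta_B}\right)G^{-1}.$$

The bracket lives on $B_j\cup B_{j+1}$, and $G$ is a product of factors living on single windows. So $Y_j$ lives on $W_{j-1}\cup W_j\cup W_{j+1}$. It is also balanced.

Expand the three successive conjugations in nested commutators $[s_{y_m},[\dots,[s_{y_1},h_{2\ell j}]]]$. Such a term has norm at most $2^{m+1}$, and its total coefficient is at most $(3t)^m/m!$ in absolute value. It vanishes unless each successive edge lies in the interval of edges used so far, starting from $\{2\ell j\}$, or extends that interval by one.

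The number $A(m,i)$ of such sequences with $i$ extensions satisfies $A(m,i)\le(i+1)A(m-1,i)+2A(m-1,i-1)$. Hence $A(m,i)\le2^iS(m+1,i+1)$, where $S$ denotes Stirling numbers of the second kind. The terms with $i$ extensions therefore have total norm at most

$$2^{i+1}\sum_mS(m+1,i+1)\frac{(6t)^m}{m!}=2^{i+1}\,\frac{e^{6t}(e^{6t}-1)^i}{i!}\le\frac{\gamma^{i+1}}{i!}.$$

Inside the bracket, all sequences cancel except those using an edge between two windows. Reaching such an edge takes at least $\ell$ extensions. Thus

$$\frac\beta2\,|Y_j|\le\gamma\sum_{i\ge\ell}\frac{\gamma^{i+1}}{i!}\le\gamma^2e^{2\gamma}2^{-\ell}\le e^{3\gamma}2^{-\ell}\le\eta .$$

Applying Lemma 5 to each residue class of $j$ modulo $3$ gives $\int_0^{\beta/2}\|\sum_jY_j\|_k\,dt\le3k\eta$. Since $V(0)=1$, Grönwall's inequality completes the proof. ■

### 4.2 Polynomial gates

Each **layer** $F_i$ is a product of commuting **gates**, one for each block or window, which we call the gate's interval. A gate has the form $g=e^A$ with $A=\pm\frac\beta2\sum_{x\in E}h_x$, where $E$ is a set of edges in its interval. In particular $|A|\le z:=2\beta\ell$.

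As in (Kuwahara et al., 2021), we replace each gate by its Taylor polynomial $\tilde g=\sum_{m\le D}A^m/m!$. Call the resulting product $\tilde F$, and let $K_\varepsilon$ be the kernel (2) given by

$$\kappa_\varepsilon=\tilde F^\dagger\tilde F .$$

It is right-invariant and positive semidefinite by construction.

**Proposition 7** *For any rankings $R_1,R_2,\dots$ of orders at most $k$, of any types, the Gram matrices satisfy*

$$(1-\varepsilon)\,[K_{\rm adj}(R_i,R_j)]\;\preceq\;[K_\varepsilon(R_i,R_j)]\;\preceq\;(1+\varepsilon)\,[K_{\rm adj}(R_i,R_j)]. \tag{5}$$

**Proof.** Write $\tilde g=(1+\delta_g)g$. Then $\delta_g$ is balanced, lives on the interval of $g$, and satisfies $|\delta_g|\le e^z\sum_{m>D}z^m/m!\le e^{3z}2^{-D}$. If $Q_i$ is the product of the $1+\delta_g$ over layer $i$, then

$$\tilde F=Q_3\cdot\big(F_3Q_2F_3^{-1}\big)\cdot\big(F_3F_2Q_1F_2^{-1}F_3^{-1}\big)\cdot F .$$

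Here each $\delta_g$ is conjugated by at most four gates, because the others act on disjoint windows and cancel. Its conjugate is balanced and has norm at most $e^{11z}2^{-D}\le2^{-\ell}\le\eta$.

The conjugates from $Q_3$ and $Q_2$ live on single windows. The one from block $B_j$ lives on $W_{j-1}\cup W_j$, and these commute, so they can be grouped by the parity of $j$. Four applications of Lemma 5, together with Proposition 6, give

$$\tilde F=(1+\mathcal E)\,e^{\beta\Delta/2},\qquad\|\mathcal E\|_k\le e^{7k\eta}-1\le\varepsilon/3 .$$

Let $v$ be any linear combination of the $R_i/|R_i|$. By (1), the Fourier transform of $y=e^{\beta\Delta/2}v$ vanishes unless $\lambda_1\ge n-k$. So $\langle v,\kappa_\varepsilon v\rangle=\|(1+\mathcal E)y\|_2^2$ lies between $(1-\varepsilon/3)^2$ and $(1+\varepsilon/3)^2$ times $\|y\|_2^2=\langle v,e^{\beta\Delta}v\rangle$. This implies (5). ■

## 5 Computing the local kernel

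We now evaluate $K_\varepsilon$ exactly. In this section implied constants may depend on $\beta$, $p$ and $p'$.

Let $R$ and $R'$ have $r$ items in common. Call a permutation $w$ **compatible** with placements $u,u'$ if, for all items $i$ of $R$ and $i'$ of $R'$, we have $w(u(i))=u'(i')$ exactly when $i=i'$. The number of $\sigma$ extending $u$ such that $w\sigma$ extends $u'$ is $(n-k-k'+r)!$ if $w$ is compatible, and zero otherwise. Hence

$$n!\,K_\varepsilon(R',R)=\frac{n!\,(n-k-k'+r)!}{(n-k)!\,(n-k')!\,PP'}\;Z,\qquad Z=\sum_{u,u'}\ \sum_{w\text{ compatible}}\kappa_\varepsilon(w). \tag{6}$$

After cancellation the prefactor takes $O(k)$ operations, so it remains to find $Z$.

The element $\kappa_\varepsilon$ has six layers. Each gate can be rewritten in $O(D^2)$ operations as $\sum_{m\le D}\alpha_m(\sum_{x\in E}s_x)^m$. It is thus a sum over **words** of length at most $D$ in the letters $x\in E$, where the weight $\alpha_m$ of a word depends only on its length. A **term** of $\kappa_\varepsilon$ is a choice of one word for each gate. The permutation given by a term moves each site by less than $12\ell$.

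### 5.1 Recoloring

Because particles travel only a short distance, we need not remember their full names. Divide the shared items into **classes** according to the chain of $R$ and the chain of $R'$ containing them, where for this purpose a top-$k$ list counts as one chain. Let $a(i)$ and $a'(i)$ be the ranks of item $i$ within its class according to $R$ and $R'$. The **color** of $i$ is its class together with $a(i)\bmod(48\ell+1)$.

Given $u$, start site $u(i)$ with the color of $i$ if $i$ is shared, and with the color $*$ otherwise. Start all other sites with the color $0$. There are $O(\ell)$ colors in all. After moving the colors by $w$, apply the **color test**: each site $u'(i)$ must hold the color of $i$ if $i$ is shared, and $0$ otherwise.

**Lemma 8** *If $|a(i)-a'(i)|>24\ell$ for some shared item, then $Z=0$. Otherwise, a term is compatible with $u,u'$ if and only if it passes the color test.*

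**Proof.** Two sites whose order is reversed by $w$ are less than $24\ell$ apart. So for any set $U$ and $x\in U$, the rank of $w(x)$ in $w(U)$ differs from that of $x$ in $U$ by at most $24\ell$. This proves the first claim.

Compatible terms clearly pass the test. Conversely, if the test is passed, then $w$ maps $u(C)$ onto $u'(C)$ for each class $C$. Suppose that $w(u(j))=u'(i)$ with $i,j\in C$. Then $a(j)$ and $a(i)$ are both within $24\ell$ of $a'(i)$ and are congruent modulo $48\ell+1$, so $i=j$. The remaining sites of $u'$ receive the color $0$, and hence no item of $R$. ■

### 5.2 Sweeping along the sites

We sum over terms from left to right, stopping only at edges that carry few letters. Choosing a lightly used edge is the idea behind the Schmidt rank bound of Arad et al. (2013).

**Proposition 9** *$Z$ can be computed in $n\,k^{p+p'}\,2^{O(\sqrt\ell\log\ell)}$ operations.*

**Proof.** We may assume that the second case of Lemma 8 holds.

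*Histories.* A history consists of placements $u,u'$ and a term in which each letter $x$ is annotated with two colors, one for site $x$ and one for site $x+1$. To check it at site $y$, begin with the initial color of $y$ and read the letters $y-1$ and $y$ in the order in which they act. This order is well defined, since $y$ belongs to one gate in each layer. Each annotation must show the current color at $y$, which is then replaced by the other color of the annotation. The final color must pass the test at $y$.

A term passing the color test has exactly one annotation that checks at every site, and other terms have none. So $Z$ is the total weight of the histories that check everywhere.

*Prefixes and states.* A prefix at $x\in[0,n]$ places an initial part of each chain in $[1,x]$, this being forced for top-$k$ lists. It also gives each gate an annotated word of length at most $D$ in those of its letters that are at most $x$. We require it to check at all sites up to $x$. Its weight is the product of the word weights of the gates whose intervals lie in $[1,x]$.

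The state of a prefix records the number of items placed in each chain. It also records a **profile** for each of the at most six gates whose intervals contain both $x$ and $x+1$. The profile is the gate's word with every letter smaller than $x$ replaced by an unannotated blank.

Let $m=\lceil\sqrt\ell\,\rceil$ and $c=\lceil12D/m\rceil=O(\sqrt\ell)$. Call $x$ **light** in a prefix if the letter $x$ occurs at most $c$ times in total. In particular, $0$ and $n$ are light. The prefixes at $x$ in which $x$ is light have $k^{p+p'}\ell^{O(\sqrt\ell)}$ possible states. Let $\Phi(x,S)$ be the total weight of those with state $S$. Then $Z$ is the value of $\Phi(n,\cdot)$ at the state in which all items are placed.

*The recursion.* Any $m$ consecutive edges meet at most two gates per layer. They carry at most $12D$ letters, so one of them is light. Classifying prefixes at $x'$ by their last light edge $x<x'$ gives

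$$\Phi(x',S')=\sum_{\max(0,\,x'-m)\le x<x'}\ \sum_S\Phi(x,S)\,T(x,S;x',S').$$

Here $T$ is the total weight of the extensions that lead to $S'$ and leave no light edge strictly between $x$ and $x'$. An extension places items in $[x+1,x']$ and inserts annotated letters from $[x+1,x']$ into the words. The inserted letters touch no site up to $x$, and letters smaller than $x$ touch no site beyond $x$. Since word weights depend only on length, $T$ indeed depends on the old prefix only through $S$.

*Computing $T$.* Enumerate the $2^{O(m)}$ ways of placing items in $[x+1,x']$. For each, spell out the words of the gates meeting these sites, layer by layer and symbol by symbol, using blanks and the letters $x,\dots,x'$. Deleting the letters larger than $x$ must give the old profile, or the empty word for a gate that starts after $x$. For a gate that continues past $x'$, blanking the letters smaller than $x'$ must give the new profile. Any other gate is complete and contributes its weight.

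To enforce these conditions and the checks at the new sites, it is enough to remember:

- the current gate, the length of its word so far, and the position reached in its old profile;
- the current colors of the at most $m$ new sites;
- the number of letters used on each edge strictly between $x$ and $x'$.

So $T$ is a weighted count of paths in an acyclic graph of size $\ell^{O(m)}$. Each chain counter increases by at most $m$, so each state has $\ell^{O(\sqrt\ell)}$ successors. The cost per value of $x'$ is therefore $k^{p+p'}\ell^{O(\sqrt\ell)}$. ■

### 5.3 Removing the dependence on $n$

When $n$ is large, most blocks are far from every ranked item and affect $Z$ only through their number. Write $n=2\ell(\nu-1)+n_0$ with $1\le n_0\le2\ell$, so that there are $\nu$ blocks.

**Proposition 10** *Fix $n_0$, the types of $R$ and $R'$, and their matching. For $\nu\ge26(k+1)$, $Z$ is a polynomial in $\nu$ of degree at most $2k$.*

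**Proof.** Given $u,u'$, mark the first block, the last block, and every block in which $u$ or $u'$ places an item. The pair $(u,u')$ is described by the sequence of contents of the at most $2k+2$ marked blocks, and by the at most $2k+1$ **gaps**, the numbers of unmarked blocks between successive marked ones.

The inner sum in (6) depends only on how $\kappa_\varepsilon$ acts on the particle configuration $u$. A gate containing no particle acts as the identity, because its coefficients sum to one. Every gate that a particle can meet lies within six blocks of its starting block. Particles on opposite sides of a gap of at least $12$ therefore never share a gate, and never reach the marked blocks on the other side. Lengthening such a gap translates everything to its right by a multiple of the period $2\ell$ of the gates. Hence the inner sum depends on each gap only through its value truncated at $12$.

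Fix the contents and the truncated gaps, and suppose that $j$ of the latter equal $12$. The shortest arrangement with these data has $\nu_1\le(2k+2)+12(2k+1)<26(k+1)$ blocks. For $\nu\ge26(k+1)$, the number of arrangements with $\nu$ blocks is zero if $j=0$, and $\binom{\nu-\nu_1+j-1}{j-1}$ otherwise. This is a polynomial of degree at most $2k$, and $Z$ is a fixed linear combination of such polynomials. ■

## 6 Complexity

For a general kernel, the dimensions $d_\lambda$ in Proposition 1 take $O(k)$ operations each by the hook length formula. Proposition 2 then tabulates the kernel by matchings. To evaluate it on a given pair, we find their matching by sorting the item names and look up the answer. Together with Proposition 4, this gives our result in the setting of Kondor and Barbosa.

**Theorem 11** *Given the Fourier blocks of a right-invariant kernel for two types of rankings of order at most $k$, its values on all pairs of rankings of these types can be tabulated exactly in*

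$$O(k^3N_k)=O\big(k^3e^{2\sqrt k}\,k!\big)$$

*operations, after which each evaluation takes $O(k\log k)$. For top-$k$ rankings with $n\ge2k$, a deterministic algorithm must in the worst case read $N_k/2$ entries to produce the table, and $k!/4^{k+o(k)}$ entries to produce a single value.*

The whole table is thus cheaper than one evaluation by the earlier method, by a factor of $16^{k-o(k)}$. For the diffusion kernel we can dispense with the Fourier blocks altogether.

**Theorem 12** *Fix $\beta>0$ and $p,p'\ge0$. For every $n\ge k$ and $0<\varepsilon\le1$, the right-invariant kernel $K_\varepsilon$ approximates $K_{\rm adj}$ on rankings of order at most $k$ in the sense of (5). In particular,*

$$|K_\varepsilon(R',R)-K_{\rm adj}(R',R)|\le\varepsilon\sqrt{K_{\rm adj}(R,R)\,K_{\rm adj}(R',R')}. \tag{7}$$

*For rankings with $p$ and $p'$ chains, where $p=0$ stands for a top-$k$ ranking, $K_\varepsilon(R',R)$ can be computed exactly, deterministically and without precomputation in*

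$$k^{1+p+p'}\;2^{O(\sqrt L\,\log L)},\qquad L=\log_2(4k/\varepsilon),$$

*operations, independently of $n$.*

**Proof.** The approximation is Proposition 7. It says that the bilinear form $K_\varepsilon-K_{\rm adj}$ has norm at most $\varepsilon$ relative to the inner product $K_{\rm adj}$, which gives (7).

By (4), $\ell=O(L)$. Let $\nu_0=26(k+1)$. If $\nu\le\nu_0+2k$, then $n=O(k\ell)$, and we apply Proposition 9 directly. Otherwise we compute $Z$ for $\nu_0,\dots,\nu_0+2k$ blocks, with the same $n_0$, and use Proposition 10. Lagrange interpolation from equally spaced nodes to a single point takes $O(k)$ operations.

The $2k+1$ sweeps share most of their work, since $\Phi(x,\cdot)$ is the same for all systems with at least $x+2\ell$ sites. We sweep the longest system once and redo only the last $2\ell$ steps for each of the others. This makes $O(k\ell)$ steps in all, each costing $k^{p+p'}2^{O(\sqrt\ell\log\ell)}$. Finding the shared items takes $O(k\log k)$ operations, and (6) gives the kernel value. ■

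| Method | Kernel | Needs Fourier blocks | Cost |
|---|---|---|---|
| Kondor & Barbosa | any, exact | yes | $\Theta(k\,16^kk!)$ per value |
| Theorem 11 | any, exact | yes | $O(k^3e^{2\sqrt k}k!)$ once, then $O(k\log k)$ per value |
| Theorem 12, top-$k$ | $K_{\rm adj}$, within (5) | no | $k^{1+o(1)}$ per value |
| Theorem 12, interleaving | $K_{\rm adj}$, within (5) | no | $k^{3+o(1)}$ per value |

Table 1: Operation counts for two rankings of order $k$. The last two rows assume fixed $\beta$ and $\varepsilon\ge k^{-O(1)}$.

The bound for top-$k$ rankings is within a factor $k^{o(1)}$ of the cost of reading the input. Taking $k=n$, it also covers total rankings.

The operation count does not hide long numbers. If $\beta$ is rational, the word weights of a gate have a common denominator and $O(D\log D)$ bits each, and a sweep involves $O(k)$ gates. The entire computation can then be done in rational arithmetic with bit complexity polynomial in $k$, $1/\varepsilon$ and $\log n$.

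## 7 Conclusions

For an arbitrary right-invariant kernel given by its Fourier blocks, factorial cost is inherent. Tabulating such a kernel has complexity $N_k$ up to a polynomial factor in $k$. For a single value, a gap of $4^{k+o(k)}$ remains between our upper and lower bounds.

The adjacent transposition diffusion kernel is much easier, because its generator is local. It can be replaced by a kernel with almost the same Gram matrices whose values cost polynomially many operations in $k$, for top-$k$ rankings, interleaving rankings, and multirankings with a bounded number of chains. This also eliminates the precomputation through which the Fourier method depended on $n$.

Theorem 12 has limitations. It is asymptotic, and we have not tested it experimentally. Its error is relative for every quadratic form in the Gram matrix, but not for very small individual entries. Finally, the block length in (4) grows exponentially with $\beta$, so our bound on the running time is doubly exponential in $\beta$. For interleaving rankings of very many items it is natural to let $\beta$ grow with $n$, and we leave open whether polynomial time is possible in that regime.
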